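\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm, mathtools, algorithm, algpseudocode, booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\ALG}{\mathit{ALG}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}

\title{Tight Approximation Guarantees for Improving Multi-Armed Bandits with Adversarial Action Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the optimal approximation factor for \emph{improving multi-armed bandits} when an adversary decides which actions are available. There are $k$ arms, each with an unknown reward that is concave and increasing in its number of pulls. In every round the algorithm chooses a bundle of at most $r$ arms from a menu that may change arbitrarily, and it is compared with the best sequence of choices in hindsight. For randomized algorithms that make polynomially many calls to a linear optimization oracle, we show that the optimal factor is $\Theta(\min\{\sqrt{kr},\,k^{2/3}\})$. Our algorithm makes one call per round and does not need the horizon. When the menus are matroids of any rank, it achieves $25\sqrt k$, which is the order already necessary with single arms that are always available. Finally, if the reward functions are known, we show that the optimal factor is $\Theta(\log k)$ for $r=1$, and is $\min\{r,\sqrt k\}$ up to logarithmic factors in general.
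\end{abstract}

\section{Introduction}

This paper studies how to divide effort among options that get better with use, when we do not control which options can be used at a given moment. In the improving multi-armed bandits problem there are $k$ arms, and the reward of each is an unknown, increasing, concave function of how often it has been pulled. The usual formulation lets the algorithm pull any single arm in any round. Its motivating applications are rarely so accommodating. A technology improves by being adopted, but each adopter can use only some technologies, often only in certain combinations \cite{Art89}. A worker improves by doing jobs, but each job calls for one of a few teams. We therefore let each round come with a \emph{menu} of \emph{bundles} of at most $r$ arms. The algorithm picks one bundle and pulls every arm in it. The sequence of menus is arbitrary, and the benchmark is the best sequence of bundles in hindsight.

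In the usual formulation the optimum pulls one arm throughout, and the known $O(\sqrt k)$ algorithms \cite{BR25,Li26} search for that arm and then stay with it. With menus, the optimum may use all $k$ arms at very different scales, and an arm in which we have invested may never be offered again. The algorithm now faces two unknowns. Not knowing the reward functions costs a factor $\Omega(\sqrt k)$, as Blum and Ravichandran showed \cite{BR25}. We will see that not knowing the future menus also costs about $\sqrt k$, even if the reward functions are known. If these losses multiplied, we could hardly beat the trivial factor $k$, obtained by choosing one arm at random and pulling it whenever possible.

We show that they do not multiply. We use the access model that is standard for combinatorial action sets: the algorithm assigns prices to the arms, and an oracle returns a bundle of largest total price. With polynomially many oracle calls, the optimal approximation factor is
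\[
\Theta\big(\min\{\sqrt{kr},\ k^{2/3}\}\big).
\]
Our algorithm makes one call per round, so it can be run by a planner who posts subsidies and never sees the adopters' menus. When the arms are substitutes, in the sense that each menu is a matroid, the factor drops to $\Theta(\sqrt k)$ for every $r$. Thus adversarial availability costs only a constant factor, and it is complementarity between arms that raises the exponent from $1/2$ to $2/3$. The table lists the optimal factors, with $\widetilde\Theta$ hiding powers of $\log k$.

\begin{center}
\begin{tabular}{lll}
\toprule
Menus & Unknown rewards (Sections~\ref{sec:LB}--\ref{sec:rem}) & Known rewards (Appendix~\ref{app:known})\\
\midrule
Single arms & $\Theta(\sqrt k)$, also for matroids & $\Theta(\log k)$\\
Bundles of size at most $r$ & $\Theta(\min\{\sqrt{kr},k^{2/3}\})$ & $\widetilde\Theta(\min\{r,\sqrt k\})$\\
Arbitrary bundles & $\Theta(k^{2/3})$ & $\widetilde\Theta(\sqrt k)$\\
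\bottomrule
\end{tabular}
\end{center}

The upper bound starts from the observation that the \emph{square root} of an arm's cumulative reward is concave. Total reward is then the squared Euclidean norm of a vector of concave functions. We greedily maximize the sum of a random subset of its coordinates, and use a packing inequality to bound the interference suffered by all the optimum's arms at once.

The lower bounds for constant $r$, for matroids, and for known rewards hold even for algorithms that read each menu in full. The lower bounds above $\sqrt k$ do use the oracle model. For large bundles, fully visible menus and unknown rewards, our results place the answer between $\sqrt k$ and $k^{2/3}$, and we leave its value open.

\paragraph{Related Work} Heidari, Kearns and Roth \cite{HKR16} introduced improving bandits, and Patil et al.\ \cite{PNGK23} showed that the deterministic factor is $\Theta(k)$. Our starting point is \cite{BR25}, which gives randomized bounds of $\Omega(\sqrt k)$ and $O(\sqrt k\log k)$, and $O(\sqrt k)$ when the scale of the best arm is known. Blum et al.\ \cite{BGRS25} improve the exponent under stronger concavity. Li \cite{Li26} removes the logarithm and settles the order for every horizon. That work is the closest to ours in technique. One of its algorithms samples $\sqrt k$ arms and argues that either the sample is already good or the best arm stands out when sampled, and another is greedy on observed increments. We use both ideas. All of these papers assume that any single arm can be pulled in any round. Regret bounds are known for rising rewards with a fixed combinatorial action set \cite{SYW24}, for single-peaked rewards \cite{LHK21}, and for changing availability with rewards that do not depend on past pulls \cite{KNS10}.

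Our problem is also a form of online matching \cite{KVV90}. When cumulative returns are concave, constant factors are possible \cite{DJ12}, and our Lemma~\ref{lem:greedy} is a localized form of the classical analysis of greedy allocation \cite{LLN06}. Our cumulative returns are convex. Such economies of scale have been studied under stochastic arrivals \cite{BMY15,SL26}.

More broadly, hiding a random set from an oracle is a familiar way to prove lower bounds (see, e.g., \cite{SF11}). Our matroid proof compares runs with and without one arm, as in \cite{DJK13}, and sums threshold prices, as in \cite{KW12}. For known rewards, we borrow exponentially growing activation probabilities and the halving example from the problem of picking a winner \cite{AAFL96}.

\section{Preliminaries}\label{sec:prelims}

Arm $i\in[k]$ pays $f_i(n)$ on its $n$-th pull. As in \cite{BR25}, each reward function has the following property.

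\begin{definition}
A function $f$ on the nonnegative integers is \emph{improving} if $f(0)=0$ and $0\le f(n+1)-f(n)\le f(n)-f(n-1)$ for all $n\ge1$.
\end{definition}

Write $F_i(n)=\sum_{j\le n}f_i(j)$ and $g_i=\sqrt{F_i}$. Round $t\in[T]$ has a menu $\mathcal M_t$, which is a nonempty family of subsets of $[k]$ of size at most $r\le k$. The algorithm chooses a bundle $B_t\in\mathcal M_t$, pulls each of its arms once, and observes their rewards. If arm $i$ is pulled $n_i$ times in all, the total reward is $\sum_iF_i(n_i)$. The reward functions and menus are fixed before the first round.

\begin{definition}
A \emph{query} in round $t$ is a price vector $w\in\mathbb R^k_{\ge0}$. Its answer is a bundle $B\in\mathcal M_t$ maximizing $w(B)=\sum_{i\in B}w(i)$, with ties broken by a fixed order on bundles. In each round the algorithm makes adaptive queries and plays one of the answers.
\end{definition}

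Let $\ALG$ be the algorithm's expected total reward, and let $\OPT$ be the largest total reward of any sequence of bundles from the menus. The algorithm has \emph{approximation factor} $\alpha$ if $\OPT\le\alpha\cdot\ALG$ on every instance. We assume for now that the initial rewards $f_i(1)$ are known. Some such assumption is needed, since otherwise one round with one nonzero arm forces a factor $k$. Section~\ref{sec:first} replaces it with the analogue of the condition $T\ge2k$ in \cite{BR25}.

Fix an optimal sequence $B_1^\star,\dots,B_T^\star$. Let $W_i=\{t:i\in B^\star_t\}$, $x_i=|W_i|$ and $\gamma_i=g_i(x_i)$. Then $\OPT=\|\gamma\|^2$, where $\|\cdot\|$ is the Euclidean norm. We write $z_+=\max\{z,0\}$.

\begin{fact}\label{fact:concave}
If $f$ is improving, then $g=\sqrt F$ is nondecreasing and concave, and $F(x+y)\ge F(x)+F(y)$.
\end{fact}
\begin{proof}
Only concavity needs an argument. Fix $n\ge1$ and put $F=F(n)$, $a=f(n)$, $b=f(n+1)$ and $d=b-a$. We need $\sqrt{F+b}+\sqrt{F-a}\le2\sqrt F$. This is clear if $d\le0$. Otherwise $0<d\le a\le F$, and squaring twice shows that the inequality is equivalent to $8dF\le(a+b)^2$. Since $f(n-j)\le a-jd$ and $z_+$ is convex,
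\[
F\le\sum_{j\ge0}(a-jd)_+\le\frac1d\int_0^{a+d/2}z\,dz=\frac{(a+b)^2}{8d}.\qedhere
\]
\end{proof}

\section{Lower Bound}\label{sec:LB}

We first show that bundles force a larger factor. The instance of \cite{BR25} hides one linear arm among arms that flatten. We hide a whole bundle of linear arms. It appears in every menu, but among so many short-lived bundles that the oracle is unlikely ever to return it. Theorem~\ref{thm:lb} treats deterministic algorithms on this distribution, and Corollary~\ref{cor:lb} follows by Yao's principle \cite{Yao77}.

\begin{theorem}\label{thm:lb}
Fix an integer $c\ge1$. Let $k$ be sufficiently large, $T\ge k$ and $QT\le k^c$. There is a distribution over instances with horizon $T$, bundles of size at most $r$, and a common value of $\OPT$, on which every deterministic algorithm making at most $Q$ queries per round has expected reward
\[
O(c^2)\cdot\OPT/\min\{\sqrt{kr},k^{2/3}\}.
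\]
\end{theorem}

\begin{proof}
Set $s=\min\{r,\lfloor k^{1/3}\rfloor\}$, $\varepsilon=\sqrt{s/k}$, $m=\lceil\varepsilon T\rceil$, $N=k^{c+3}$ and $K=12c+36$. We will use
\[
s^2/k\le\varepsilon\le k^{-1/3}\qquad\text{and}\qquad s\le m\le2\varepsilon T.
\]
Choose a uniformly random set $S$ of $s$ arms. Arms in $S$ have the \emph{linear} reward $f^\star(n)=n$, and the others have the \emph{flat} reward $f(n)=\min\{n,m\}$. All initial rewards equal $1$. Each menu consists of $S$ and $N$ fresh, independent, uniformly random sets of size $s$. Playing $S$ throughout gives $\OPT=sT(T+1)/2$.

\paragraph{Fresh bundles are worth little.} Consider any online rule that chooses one of the $N$ fresh bundles in each round. Let $F$ be the cumulative flat reward. We claim that with probability at least $1-e/k^3$,
\begin{equation}\label{eq:flat}
\sum_jF(n_j)\le(K+2)Tm.
\end{equation}
Suppose that this sum has grown by at most $(K+2)m$ in every round so far, and condition on the past. Let $n_j$ denote the current counts and put $a_j=f(n_j+1)\le m$. Choosing bundle $B$ adds $a(B)$ to the sum. We have $\sum_ja_j\le sT+k\le2sT$. Since $a_j^2\le2F(n_j)+a_j$, we also have
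\[
\sum_ja_j^2\le(2K+6)Tm\le k^{1/6}Tm.
\]
Let $\lambda=(\ln k)/(6m)$. The exponential series gives $e^{\lambda a_j}\le1+\lambda a_j+k^{1/6}a_j^2/m^2$. By Maclaurin's inequality, a uniformly random $s$-set $B$ satisfies
\[
\E\, e^{\lambda a(B)}\le\Big(\frac1k\sum_je^{\lambda a_j}\Big)^s
\le\exp\Big(\frac{2\lambda s^2T}{k}+k^{1/3}\frac{sT}{km}\Big)\le e^{2\lambda m+1}.
\]
Hence $\Pb[a(B)>(K+2)m]\le e\,k^{-K/6}$. A union bound over the $NT\le k^{2c+3}$ fresh bundles proves the claim.

Call an arm \emph{tested} if it is pulled more than $m$ times. A tested arm has $F(n_j)\ge m^2/2$, so under \eqref{eq:flat} at most $L=2(K+2)/\varepsilon$ arms are tested.

\paragraph{The oracle does not return $S$.} Define $k+1$ reference runs of the algorithm, all on the menus consisting of just the fresh bundles. In run $0$ all arms are flat. In run $i\in[k]$ only arm $i$ is linear. These runs are independent of $S$.

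Fix one of them and a round, and condition on its earlier history. The round's $N$ fresh bundles and $S$ form an i.i.d.\ list. Execute the round's queries on this entire list. Removing an entry can change the answers only if that entry occurs once in the list and is one of the at most $Q$ answers. By symmetry, $S$ is such an entry with probability at most $Q/(N+1)$.

Let $\mathcal G$ be the event that, in every reference run, \eqref{eq:flat} holds and adding $S$ to the menu changes no answer in any round. Then
\[
\Pb[\mathcal G^c]\le(k+1)\Big(\frac e{k^3}+\frac{QT}{N+1}\Big)\le\frac8{k^2}.
\]

\paragraph{Bounding the reward.} Let $X_i$ be the set of arms tested in run $i$, or the empty set if \eqref{eq:flat} fails in that run. These sets are independent of $S$ and have size at most $L$. Linear and flat arms pay the same rewards until tested. On $\mathcal G$ there are therefore three cases.
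\begin{enumerate}
\item $S\cap X_0=\emptyset$. The actual run is run $0$, and earns at most $(K+2)Tm$.
\item Some $i\in S\cap X_0$ has $S\cap X_i\subseteq\{i\}$. The actual run is run $i$, and earns at most $(K+2)Tm+T^2$. This case has probability at most $Ls/k=2(K+2)\varepsilon$.
\item Otherwise $S$ contains distinct arms $i\in X_0$ and $j\in X_i$. This has probability at most $(Ls/k)^2$.
\end{enumerate}
No run earns more than $sT^2$. Since $s\varepsilon^2\le\varepsilon$, the expected reward is at most
\[
(K+2)Tm+2(K+2)\varepsilon T^2+\Big(4(K+2)^2\varepsilon^2+\frac8{k^2}\Big)sT^2=O(c^2\varepsilon T^2)=O(c^2)\frac{\OPT}{\sqrt{ks}}.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:lb}
For every horizon $k\le T\le\mathrm{poly}(k)$, every randomized algorithm making $\mathrm{poly}(k)$ queries per round has approximation factor $\Omega(\min\{\sqrt{kr},k^{2/3}\})$.
\end{corollary}

\section{Upper Bound}\label{sec:UB}

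We now match Corollary~\ref{cor:lb} up to a constant factor, using one query per round and no knowledge of $T$.

\paragraph{Algorithm} We sample each arm with probability $q$ and give the other arms price zero. The price of a sampled arm is the most recent increase in the square root of its cumulative reward. See Algorithm~\ref{alg:greedy}. We write $A(q)$ for its expected reward, $w_t$ for its prices in round $t$, and $n_i$ for its final counts.

\begin{algorithm}[ht]
\caption{Sampled square-root greedy}\label{alg:greedy}
\begin{algorithmic}
\State Parameter $q\in(0,1]$
\State $R\gets$ a set containing each arm independently with probability $q$
\State $w(i)\gets\sqrt{f_i(1)}$ for $i\in R$, and $w(i)\gets0$ for $i\notin R$
\For{each round}
  \State query $w$ and play the answer $B$
  \For{each $i\in B\cap R$}
    \State $w(i)\gets g_i(n)-g_i(n-1)$, where $n$ is the number of pulls of $i$ so far
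  \EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

We start with two properties of the prices.

\begin{claim}\label{cl:prices}
Let $j\in R$.
(a) The prices of $j$ at any $y$ of its pulls sum to at most $2g_j(y)$.
(b) The prices of $j$ in any $y$ rounds sum to at least $g_j(y)-g_j(n_j)$.
\end{claim}
\begin{proof}
The increments $\delta(n)=g_j(n)-g_j(n-1)$ are nonincreasing by Fact~\ref{fact:concave}. The prices at successive pulls are $\delta(1),\delta(1),\delta(2),\delta(3),\dots$, so any $y\ge1$ of them sum to at most $g_j(1)+g_j(y-1)\le2g_j(y)$. Every price is at least $\delta(n_j+1)$, and $y\,\delta(n_j+1)\ge g_j(n_j+y)-g_j(n_j)\ge g_j(y)-g_j(n_j)$.
\end{proof}

For a set of arms $J$ and a set of rounds $W$, define
\[
D(J,W)=\max\sum_{j\in J}g_j(y_j),
\]
where the maximum is over choices of one bundle from each menu $\mathcal M_t$, $t\in W$, and $y_j$ counts the chosen bundles that contain $j$. This quantity is nondecreasing in both arguments and does not depend on the algorithm. The next lemma says that sampled arms make progress unless the rest of the sample could have made comparable progress in the same rounds.

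\begin{lemma}\label{lem:greedy}
For every $J\subseteq R$ and $W\subseteq[T]$,
\[
D(J,W)\le3\sum_{j\in J}g_j(n_j)+2D(R\setminus J,W).
\]
\end{lemma}
\begin{proof}
Let the bundles $B'_t$ attain $D(J,W)$, and let $z_j\le n_j$ count the algorithm's pulls of $j$ during $W$. By Claim~\ref{cl:prices}(b), the definition of a query, and Claim~\ref{cl:prices}(a), in that order,
\[
D(J,W)-\sum_{j\in J}g_j(n_j)\le\sum_{t\in W}w_t(B'_t)\le\sum_{t\in W}w_t(B_t)\le2\sum_{j\in R}g_j(z_j).
\]
In the last sum, the terms with $j\notin J$ total at most $D(R\setminus J,W)$.
\end{proof}

Next, define $d_i=\E\,D(R,W_i)$ and $d=\E\,D(R,[T])$. We think of $d_i$ as the competition that arm $i$ faces in the rounds where the optimum pulls it. The algorithm profits both from arms that face little competition and from the competition itself.

\begin{lemma}\label{lem:two}
We have
\[
\sum_i(\gamma_i-2d_i)_+^2\le\frac{9A(q)}q\qquad\text{and}\qquad\frac d3\le\E\sum_{j\in R}g_j(n_j)\le\sqrt{qk\,A(q)}.
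\]
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:greedy} with $J=\{i\}$ and $W=W_i$. The set $R\setminus\{i\}$ is independent of the event $i\in R$, so
\[
3\,\E[g_i(n_i)\mid i\in R]\ge\gamma_i-2\,\E\,D(R\setminus\{i\},W_i)\ge\gamma_i-2d_i.
\]
The first inequality follows because $A(q)\ge q\sum_i(\E[g_i(n_i)\mid i\in R])^2$. The second is Lemma~\ref{lem:greedy} with $J=R$ and $W=[T]$. The third is Cauchy--Schwarz applied to $\E\sum_j\mathbf 1[j\in R]\,g_j(n_j)$.
\end{proof}

It remains to compare the $d_i$ with $d$. The sets $W_i$ overlap, and the same sampled arms may compete in all of them. The following packing inequality shows that the overlap costs only one factor of $r$.

\begin{lemma}\label{lem:packing}
For every set of arms $R$, we have $\sum_iD(R,W_i)^2\le e^2r\,D(R,[T])^2$.
\end{lemma}
\begin{proof}
For each $i$, fix bundles attaining $D(R,W_i)$ and call them \emph{plan $i$}. Let $y_{ij}$ be the number of pulls of arm $j$ in this plan. Mark each plan independently with probability $1/r$. If a round lies in $W_i$ for exactly one marked $i$, give it to plan $i$. Fill the remaining rounds arbitrarily.

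Let $Y_{ij}\le y_{ij}$ count the pulls of $j$ in rounds given to plan $i$, and put $Z_i=\sum_{j\in R}g_j(Y_{ij})$. Superadditivity of $F_j$ and the triangle inequality give, for every outcome,
\[
D(R,[T])\ge\sum_{j\in R}g_j\Big(\sum_iY_{ij}\Big)\ge\sum_{j\in R}\Big(\sum_ig_j(Y_{ij})^2\Big)^{1/2}\ge\|Z\|.
\]
Each round lies in at most $r$ of the sets $W_i$. A marked plan therefore receives each of its rounds with probability at least $(1-1/r)^{r-1}\ge1/e$. Concavity gives $g_j(Y_{ij})\ge(Y_{ij}/y_{ij})\,g_j(y_{ij})$ whenever $y_{ij}>0$, so $\E[Z_i\mid i\text{ marked}]\ge D(R,W_i)/e$. Thus $\E Z_i^2\ge D(R,W_i)^2/(e^2r)$, and we sum over $i$.
\end{proof}

\begin{theorem}\label{thm:ub}
For every horizon and every sequence of menus:
\begin{enumerate}
\item[(a)] Algorithm~\ref{alg:greedy} with $q=1/(2e\sqrt{kr})$ has approximation factor at most $196\sqrt{kr}$.
\item[(b)] Choosing $q=k^{-2/3}$ with probability $2/3$, and $q=1$ otherwise, gives approximation factor at most $54k^{2/3}$, for bundles of any size.
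\end{enumerate}
\end{theorem}
\begin{proof}
(a) By convexity of the norm and Lemma~\ref{lem:packing}, $\|(d_i)_i\|\le e\sqrt r\,d$. Since $\gamma_i\le(\gamma_i-2d_i)_++2d_i$, Lemma~\ref{lem:two} gives
\[
\sqrt{\OPT}\le3\sqrt{A(q)/q}+6e\sqrt{rqk\,A(q)}.
\]
For our choice of $q$ the two terms are equal, and $\OPT\le72e\sqrt{kr}\,A(q)$.

(b) Let $q=k^{-2/3}$. Lemma~\ref{lem:two} for sampling rate $1$ gives $\sum_i\gamma_i\le D([k],[T])\le3\sqrt{kA(1)}$. Write $\gamma_i=(\gamma_i-2d)_++\min\{\gamma_i,2d\}$, and recall that $d_i\le d$. Lemma~\ref{lem:two} for rate $q$ now yields
\begin{align*}
\OPT&\le2\sum_i(\gamma_i-2d)_+^2+4d\sum_i\gamma_i\\
&\le\frac{18A(q)}q+36k\sqrt q\,\sqrt{A(q)A(1)}\ \le\ 18k^{2/3}\big(2A(q)+A(1)\big).\qedhere
\end{align*}
\end{proof}

\section{Removing Assumptions}\label{sec:rem}

In this section we show that the bound on bundle size is unnecessary when arms are substitutes, that rewards need not increase forever, and that the initial rewards need not be known.

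\subsection{Removing Dependence on $r$ for Matroids}

Suppose each menu is the family of independent sets of a matroid on $[k]$, which may change from round to round. Examples include choosing one available arm, any $r$ available arms, or a forest in the current network. We take the oracle to be the usual matroid greedy algorithm, with ties between arms broken by index.

\begin{theorem}\label{thm:matroid}
For matroid menus, Algorithm~\ref{alg:greedy} with $q=1/\sqrt k$ has approximation factor at most $25\sqrt k$.
\end{theorem}
\begin{proof}
Fix $i$ and a set $R^-$ not containing $i$. Compare the runs on $R^-$ and $R^+=R^-\cup\{i\}$, marking their quantities with $-$ and $+$.

We claim that at all times, every $j\ne i$ has at most as many pulls in the $+$ run as in the $-$ run. Suppose this holds before round $t$. Prices are nonincreasing in the counts, so $w_t^+\ge w_t^-$ coordinatewise. If $j\neq i$ has equal counts in the two runs, it has equal prices, and every arm ahead of it in the $-$ run is also ahead of it in the $+$ run. An arm is selected exactly when the arms ahead of it do not span it. So if $j$ is selected in the $+$ run, it is selected in the $-$ run, which completes the induction.

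For a price vector $w$, write $\{w>z\}$ for the set of arms with price above $z$, and let
\[
h_t(w)=\max_{B\in\mathcal M_t}w(B)=\int_0^\infty\operatorname{rank}_t\{w>z\}\,dz,\qquad
\theta_t(i,w)=\int_0^\infty\mathbf 1\big[i\in\operatorname{span}_t\{w>z\}\big]\,dz.
\]
The sum $\sum_th_t(w_t)$ is the total of the prices at all pulls. By the comparison above and Claim~\ref{cl:prices}(a),
\[
\sum_t\big(h_t(w_t^+)-h_t(w_t^-)\big)\le2g_i(n_i^+).
\]
Every term is nonnegative. For $t\in W_i$ the term is at least $w_t^+(i)-\theta_t(i,w_t^-)$, because the rank increases at every $z<w_t^+(i)$ at which $\{w_t^->z\}$ does not span $i$. Let $\Theta_i(R)=\sum_{t\in W_i}\theta_t(i,w_t)$, evaluated in the run on $R$. Claim~\ref{cl:prices}(b) gives
\[
3g_i(n_i^+)\ge\gamma_i-\Theta_i(R^-).
\]
Also $\Theta_i(R^-)\le\Theta_i(R^+)$. Putting $u_i=\E\,\Theta_i(R)$, we obtain $\sum_i(\gamma_i-u_i)_+^2\le9A(q)/q$ as in Lemma~\ref{lem:two}.

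Since $B_t^\star$ is independent, at most $\operatorname{rank}_t(X)$ of its arms are spanned by any set $X$. Hence $\sum_i\Theta_i(R)\le\sum_th_t(w_t)\le2\sum_{j\in R}g_j(n_j)$, and Lemma~\ref{lem:two} gives $\sum_iu_i\le2\sqrt{qkA(q)}$. Therefore
\[
\sqrt{\OPT}\le3\sqrt{A(q)/q}+2\sqrt{qk\,A(q)}=5k^{1/4}\sqrt{A(q)}.\qedhere
\]
\end{proof}

The lower bound $\sqrt k/3$ of \cite{BR25} uses a fixed rank-one matroid and equal initial rewards, so this order is optimal among all algorithms.

\subsection{Rewards That Eventually Decline}

An option may wear out or reach a capacity. Call a nonnegative reward function \emph{single-peaked} \cite{LHK21} if it is improving up to some unknown number of pulls and nonincreasing afterwards. This includes an arm whose reward suddenly drops to zero.

\begin{corollary}
Theorems~\ref{thm:ub}(b) and~\ref{thm:matroid} hold whenever every $\sqrt{F_i}$ is nondecreasing and concave, and in particular for single-peaked rewards.
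\end{corollary}
\begin{proof}
Only Lemma~\ref{lem:packing} uses any further property of the rewards, and neither of these two results uses that lemma. The concavity proof in Fact~\ref{fact:concave} applies unchanged before the peak, and its case $d\le0$ applies from the peak onward.
\end{proof}

\subsection{Unknown Initial Rewards}\label{sec:first}

Finally, suppose the algorithm knows nothing about an arm until it pulls it. It then competes with the reward that the optimum obtains from arms pulled at least $2k$ times.

\begin{theorem}
Without knowledge of the $f_i(1)$, both guarantees of Theorem~\ref{thm:ub} can be achieved with one query per round and with $\OPT$ replaced by
\[
\sum_iF_i\big((x_i-k)_+\big)\ \ge\ \frac14\sum_{i:\,x_i\ge2k}F_i(x_i).
\]
\end{theorem}
\begin{proof}
Call an arm \emph{new} until its first pull. Give each new arm $i$, sampled or not, the price $2^iH$, where $H$ exceeds the sum of the prices of the arms that are not new. The new arms in the answer are then determined by the menu and the current set of new arms. Consequently the set $W_0$ of rounds in which a new arm is pulled does not depend on $R$ or $q$, and $|W_0|\le k$.

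Outside $W_0$ the menu contains no new arm, so we act exactly as Algorithm~\ref{alg:greedy} would with the current counts. The proofs of Claim~\ref{cl:prices} and Lemma~\ref{lem:greedy} therefore apply to these rounds. The rest of Section~\ref{sec:UB} compares us with the optimum on $[T]\setminus W_0$, which is at least the left side above. The displayed inequality follows from concavity of $g_i$.
\end{proof}

\appendix
\section{Known Reward Functions}\label{app:known}

To separate the cost of the unknown future from the cost of learning, we now give the algorithm all of the improving reward functions in advance. For single arms this lowers the optimal factor to $\Theta(\log k)$. For arbitrary bundles, a factor of almost $\sqrt k$ remains.

\subsection{Lower Bound}

\begin{theorem}
Suppose that $f_i(n)=n$ for every arm and that each menu is shown in full when its round begins. Every randomized algorithm has approximation factor $\Omega(\log k)$ for $r=1$, and $\Omega(\min\{r,\sqrt k\}/\log^5k)$ in general.
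\end{theorem}
\begin{proof}
It suffices to bound the expected reward of deterministic algorithms on a random instance.

\paragraph{Single arms.} Let $T=\lfloor\log_2k\rfloor+1$. Start with $2^{T-1}$ available arms, and remove a random half between consecutive rounds. One arm is always available, so $\OPT=T(T+1)/2$. The algorithm's reward is the number of pairs $t'\le t$ of rounds in which it pulls the same arm. The arm pulled in round $t'$ survives to round $t$ with probability $2^{t'-t}$, so the expected reward is at most $2T$.

\paragraph{Bundles.} We make bundles expire on all time scales at once. Let $T=2^L$ be the largest power of two not exceeding $\min\{r,\sqrt k\}$. We may assume that $T$ is large. We use $n=T^2$ arms and put $\kappa=T^8$.

For each \emph{level} $\ell\in[L]$, draw $\kappa^{2^\ell}$ independent uniformly random subsets of $[n]$, called \emph{codewords}, and show them to the algorithm. Initially all are live. After each round divisible by $2^{L-\ell}$, keep a uniformly random $1/\kappa$ fraction of the live codewords of level $\ell$. A bundle in the current menu is obtained by intersecting one live codeword from each level, and keeping only the first $T$ arms if the intersection is larger.

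One codeword per level survives to the end. Their intersection has size $\mathrm{Bin}(T^2,1/T)$, which is at least $T$ with probability at least $1/2$. Thus $\E[\OPT]\ge T^3/4$. We show that the algorithm earns $O(L^5T^2)$ in expectation.

\paragraph{Large overlaps depend on few codewords.} Fix $X\subseteq[n]$ and levels $\ell\le m$. Call a tuple of codewords $(C_\ell,\dots,C_m)$ \emph{bad} if
\[
|X\cap C_\ell\cap\dots\cap C_m|\ge\beta,\qquad\text{where }\beta=6|X|2^{\ell-m}+16L2^m+2.
\]
The left side is binomial with mean at most $\beta/6$, so a tuple is bad with probability at most $2^{-\beta}$ by the Chernoff bound. There are at most $2^{16L2^m}$ tuples, and tuples that share no codeword are independent. The probability that there are $n$ pairwise disjoint bad tuples is therefore at most $4^{-n}$.

Except with probability $L^22^n4^{-n}\le1/T$, there is no such family for any $X,\ell,m$. Condition on codewords with this property. Taking a maximal disjoint family, we find for each $X,\ell,m$ a set of at most $nL$ codewords, of levels $\ell$ through $m$, that meets every bad tuple.

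\paragraph{Overlaps decay with time.} Let $0\le a<L$, and let $X$ be determined by the algorithm's play through round $t-2^a$. We claim that, except with probability $nL/\kappa$,
\begin{equation}\label{eq:overlap}
|B_t\cap X|\le40L\sigma,\qquad\text{where }\sigma=\sqrt{|X|\,T/2^a}.
\end{equation}
Put $\ell=L-a$. The claim is trivial if $|X|\le2^\ell$, since then $|X|\le\sigma$, and also if $\sigma\ge T$. Otherwise $m=\lceil\log_2\sigma\rceil$ lies between $\ell$ and $L$, and $\beta\le40L\sigma$. Every level from $\ell$ upward is thinned at least once between rounds $t-2^a$ and $t$. So, except with probability $nL/\kappa$, none of the codewords found above is live in round $t$. Then no bad tuple is live, which gives \eqref{eq:overlap}.

\paragraph{Bounding the reward.} Fix a power of two $y\le T$. Let $M_y$ be the number of arms pulled at least $y$ times, and let $\tau_i$ be the round of such an arm's $y$-th pull. Apply \eqref{eq:overlap} to the sets
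\[
X_{t,a}=\{i:2^a\le t-\tau_i<2^{a+1}\}.
\]
It holds for all $y,t,a$ except with probability $(L+1)TL\cdot nL/\kappa\le1/T$. Since $\sum_t|X_{t,a}|\le2^aM_y$, Cauchy--Schwarz over $t$ gives
\[
yM_{2y}\le\sum_i(n_i-y)_+=\sum_a\sum_t|B_t\cap X_{t,a}|\le40L^2T\sqrt{M_y}.
\]
Thus $u_y=y^2M_y$ satisfies $u_{2y}\le160L^2T\sqrt{u_y}$. As $u_1\le T^2$, induction gives $u_y\le(160L^2T)^2$ for every $y$. The reward is at most $\sum_in_i^2\le4\sum_yu_y=O(L^5T^2)$. The exceptional events have probability at most $2/T$, and no run earns more than $T^3$.
\end{proof}

\subsection{Upper Bound}

\begin{theorem}
With known improving rewards and $k$ queries per round, a randomized algorithm achieves approximation factor $O(\min\{r\log k,\sqrt{k\log k}\})$ for $k\ge2$, without knowing $T$.
\end{theorem}
\begin{proof}
Call an arm \emph{available} if some bundle in the current menu contains it. Querying the $k$ unit vectors finds all available arms and a bundle containing each. Let $N_i(t)$ count the rounds up to $t$ in which $i$ is available, and let $L=\ln(3072k^2)$.

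\paragraph{Algorithm.} For each arm $i$ and power of two $x$, create a \emph{bidder} $b=(i,x)$. It has a bid $\rho_b=F_i(x)/x$, a counter $y$ starting at $0$, an independent uniform variable $U_b\in[0,1]$, and an \emph{activity}
\[
p_b(y)=\min\{1,e^{L(4y/x-1)}\}.
\]
The bidder takes part in round $t$ if $i$ is available and $N_i(t)>x/4$. Go through the participants in decreasing order of bid. As long as the bidders already credited in this round have total activity below $1/2$, \emph{credit} the next one by incrementing its counter. Activities are evaluated after this increment. A credited bidder is \emph{active} if $U_b\le p_b(y)$. The first active bidder wins, and we play a bundle containing its arm. If there is none, we play any bundle.

The counters evolve deterministically. Let $Y_b$ be the final counter of $b$, let $M_b$ count the rounds in which $b$ is active, and put $\mu_b=\E M_b=\sum_{y=1}^{Y_b}p_b(y)$. Let $\Pi_t$ be the sum of bid times activity over the bidders credited in round $t$. Then $\Pi:=\sum_t\Pi_t=\sum_b\rho_b\mu_b$.

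\paragraph{Comparing $\OPT$ with $\Pi$.} Suppose $x_i\ge1$. Let $x$ be the largest power of two at most $x_i$ and let $b=(i,x)$, so that $F_i(x_i)\le4F_i(x)$. This bidder takes part in at least $3x/4$ rounds of $W_i$. Whenever it takes part without being credited, $\Pi_t\ge\rho_b/2$. If this happens in at least $x/4$ rounds of $W_i$, then $\sum_{t\in W_i}\Pi_t\ge F_i(x)/8$. Otherwise $Y_b>x/2$, and so $\mu_b\ge x/4$. In both cases,
\[
F_i(x_i)\le32\sum_{t\in W_i}\Pi_t+16\rho_b\mu_b.
\]
Summing over $i$ gives $\OPT\le48r\,\Pi$.

\paragraph{Comparing $\Pi$ with $\ALG$.} Let $b=(i,x)$ have $Y_b\ge1$, and let $Z_b$ count its wins. Given $U_b$, it wins each round in which it is active with probability at least $1/2$. Concavity of $g_i$ and monotonicity of $f_i$ give $F_i(z)\ge\rho_b\psi(z)$, where $\psi(z)=z^2/(z+x)$. This function is convex and increasing, with $\psi(z/2)\ge\psi(z)/4$. Jensen's inequality therefore gives $\E F_i(Z_b)\ge\rho_b\,\E\psi(M_b)/4$.

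Summing $p_b(y)-p_b(y-1)\le(4L/x)\,p_b(y)$ shows that $x\,p_b(Y_b)\le4L\mu_b+xe^{-L}$. Since $\Pb[M_b>0]=p_b(Y_b)$, Cauchy--Schwarz gives
\[
\E\psi(M_b)\ge\frac{\mu_b^2}{\mu_b+x\,p_b(Y_b)}\ge\frac{\mu_b^2}{(4L+1)\mu_b+xe^{-L}}\ge\frac{\mu_b-xe^{-L}}{4L+1}.
\]
Hence $\rho_b\mu_b\le4(4L+1)\,\E F_i(Z_b)+e^{-L}F_i(x)$.

Now sum over these bidders. By superadditivity, the terms $\E F_i(Z_b)$ total at most $\ALG$. For a fixed arm they all have $x<4N_i(T)$, so the terms $F_i(x)$ total at most $2F_i(4N_i(T))\le32F_i(N_i(T))\le32\,\OPT$. Thus
\[
\OPT\le48r\,\Pi\le192r(4L+1)\,\ALG+1536\,rk\,e^{-L}\,\OPT.
\]
The last term is at most $\OPT/2$, which proves the factor $O(r\log k)$.

\paragraph{Large bundles.} The winners depend only on which arms are available. Applying the case $r=1$ to the menus consisting of the available single arms gives $\max_i\gamma_i^2\le O(\log k)\,\ALG$. By Lemma~\ref{lem:two} with $q=1$,
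\[
\OPT\le\max_i\gamma_i\cdot\sum_i\gamma_i\le O\big(\sqrt{k\log k}\big)\sqrt{\ALG\cdot A(1)}.
\]
Choosing by a fair coin between this algorithm and Algorithm~\ref{alg:greedy} with $q=1$ gives both bounds.
\end{proof}

\end{document}
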